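\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\pen}{\mathcal{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}

\title{\large\bf Contraction of Group-sparse Projection-posteriors\\ using Random Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We give one short proof of the recovery and prediction rates of Pal and Ghosal for the group LASSO, group SCAD and adaptive group LASSO projection-posteriors. A chi-square union bound controls the noise in a posterior draw along sparse directions. Deleting groups at random extends this control to all directions. The rates for the three maps then follow from the same inequality. For group SCAD, the prediction rate needs neither compatibility nor a minimum signal strength. The theorem as originally printed is false in three respects. We give a counterexample for each, and prove the original rates with explicit constants under the corrected hypotheses.
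\end{quotation}

\section{Introduction}

In many regression problems the predictors come in known groups, and few of the groups affect the response. Standard estimators penalize the Euclidean norm of each block of coefficients. The penalty may be linear, as in the group LASSO \citep{YL}, concave, as in the group form of SCAD \citep{FL}, or weighted by a preliminary fit, as in the adaptive group LASSO \citep{WL}.

A Bayesian counterpart was proposed by \citet{PG}, hereafter PG, following their work on ungrouped regression \citep{PG0}. One draws from a conjugate normal posterior and makes the draw sparse by penalized least squares. The main theorem of PG, their Theorem~1, asserts that the induced posterior contracts at the frequentist rates for each of the three penalties. Its proof bounds the posterior mean and the posterior fluctuation separately, the latter through an auxiliary ratio of quadratic forms. The penalties are then treated one at a time. The SCAD case goes through an oracle property. The adaptive case restricts to the preliminary model and uses a result of \citet{WH}.

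Our proof has two ingredients. First, under the joint law of the data and the draw, the projection is an ordinary penalized fit with at most about twice the noise variance. Second, a variance computation shows that this noise is dominated by a capped linear penalty, which lies below all three penalties. One comparison of the projected draw with the truth then proves all three cases. This argument uses no first-order conditions, oracle property or selection result. Its only tail estimate is the Chernoff bound for a chi-square variable.

The printed theorem cannot be proved word for word, and we make three corrections.
\begin{enumerate}
\item The lower bound on the tuning parameter must scale with the noise and the design.
\item The adaptive map needs signals bounded away from zero. PG assume this inside their proof. We give the dependence on the signal strength and show that its order is attained.
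\item The SCAD \emph{recovery} rates can fail for every local minimizer under the printed hypotheses. We prove them for the global minimizer when compatibility holds on sets a constant factor larger than the true one. In a short separate step, we also prove them for the oracle local minimizer when the signals exceed a multiple of the penalty level, which is the setting of PG's proof.
\end{enumerate}
The rates themselves are unchanged.

Section~\ref{sec:method} describes the model and the maps. Section~\ref{sec:main} discusses related work and states the theorem. Section~\ref{sec:ex} contains the counterexamples, which the proof does not use. The complete proof is in the Supplementary Materials.

\section{Methodology}\label{sec:method}

\subsection{Model and Notation}

Let $Y=X\beta^0+\varepsilon$, where $X\in\R^{n\times p}$ is deterministic, $\varepsilon\sim\mathcal N_n(0,\sigma_0^2I)$, and $\sigma_0>0$ is fixed. The columns form $K$ blocks $X_1,\dots,X_K$ of sizes $p_1,\dots,p_K$, with extremes $p_{\min}$ and $p_{\max}$. A vector $v\in\R^p$ has corresponding blocks $v_k$. For $A\subseteq\{1,\dots,K\}$, put
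\[
p_A=\sum_{k\in A}p_k,\qquad N_A(v)=\sum_{k\in A}\sqrt{p_k}\,\|v_k\|,
\]
and omit the subscript of $N_A$ when $A$ contains all groups. Let $P_A$ be the orthogonal projection onto the span of the blocks in $A$. The active set $S=\{k:\beta_k^0\neq0\}$ is assumed nonempty. We write $p_0=p_S$ and $\beta_{\min}=\min_{k\in S}\|\beta^0_k\|$. On $\R^n$ we use $\langle y,z\rangle_n=y^\T z/n$ and its norm $\|\cdot\|_n$.

\subsection{Prior Specification and the Unrestricted Posterior}

The conjugate prior with precision parameter $a_n>0$ gives the draw
\[
\beta\mid(Y,\sigma^*)\sim\mathcal N_p\big((X^\T X+a_nI)^{-1}X^\T Y,\ \sigma^{*2}(X^\T X+a_nI)^{-1}\big).
\]
PG draw the variance from a calibrated inverse-gamma law, which amounts to $\sigma^{*2}=n\tilde\sigma^2/\chi^2_n$. Here $\tilde\sigma$ is a consistent estimator of $\sigma_0$, and the chi-square variable is independent of $Y$. We write $\prob$ for the joint law of the data and the draws, and $\Pi(\cdot\mid Y)$ for the conditional law given the data.

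Let $H=X(X^\T X+a_nI)^{-1}X^\T$, so that $0\preceq H\preceq I$. The noise in the draw is
\begin{equation}\label{eq:eta}
\eta:=X\beta-X\beta^0=H\varepsilon+\sigma^*\zeta-(I-H)X\beta^0,
\end{equation}
where $\zeta\sim\mathcal N_n(0,H)$ is independent of $(\varepsilon,\sigma^*)$.

\subsection{Sparse Projection Maps}

The projected draw $\beta^*$ is a measurably chosen minimizer of
\[
Q(u)=\|X\beta-Xu\|_n^2+\sum_{k=1}^K\pen_k(\|u_k\|).
\]
For a tuning parameter $\lambda$, depending on $n$, put $\lambda_k=\lambda\sqrt{p_k}$. The penalties are
\begin{align*}
\text{Group LASSO:}\quad&\pen_k(t)=\lambda_kt,\\
\text{Group SCAD:}\quad&\pen_k(t)=\int_0^t\min\Big\{\lambda_k,\frac{(\tau\lambda_k-s)_+}{\tau-1}\Big\}\,ds,\quad\tau>2\text{ fixed},\\
\text{Adaptive group LASSO:}\quad&\pen_k(t)=w_k\lambda_kt,\quad w_k=1/\|\hat\beta_k\|.
\end{align*}
Here $\hat\beta$ is a preliminary estimator, in PG a consistent group LASSO fit, and $\infty\cdot0=0$. Each penalty vanishes at zero and is nondecreasing and subadditive. The SCAD penalty equals $\lambda_kt$ on $[0,\lambda_k]$, and never exceeds $\lambda_kt$ or $(\tau+1)\lambda_k^2/2$.

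PG display the last two penalties without the factor $\sqrt{p_k}$, although their proof uses it. Remark~\ref{rem:common} covers the displayed versions.

\section{Main Results}\label{sec:main}

The passage from a cone inequality to rates is the standard one for the group LASSO \citep{BvdG,LPGT}, and weighted versions appear in \citet{GBZ}. For concave penalties, the closest work is \citet{ZZ}. They analyze ungrouped global minimizers through subadditivity and a noise condition called null consistency, and we borrow that plan. They verify null consistency under an additional upper eigenvalue condition, and their recovery bounds use first-order conditions and an invertibility factor. \citet{She} obtains prediction bounds by comparison with the hard-thresholding penalty, after rescaling by the operator norm of the whole design. \citet{FZ} treat local solutions under a restricted eigenvalue condition.

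Our Lemma~\ref{lem:sparsify} is a grouped noise inequality of the kind used by Zhang and Zhang and by She. It needs only the norms of the individual blocks. Its proof is Maurey's empirical method \citep{Pisier}, which \citet{BHLL} applied to $\ell_1$ penalties and \citet{Oliveira} to restricted eigenvalues. The union bound over models in Lemma~\ref{lem:gauss} is classical \citep{BM}. The check that the oracle fit is a local minimizer follows \citet{KCO}.

\subsection{Main Assumptions}

\begin{assumption}[Negligible prior bias]\label{as:bias}
$\|(I-H)X\beta^0\|\to0$.
\end{assumption}

Let $d$ be the smallest nonzero singular value of $X$. Since $X\beta^0$ lies in the column space of $X$, this norm is at most $(a_n/d^2)\sqrt n\max_i|\E Y_i|$. The assumption therefore follows from PG's bounded mean condition and their non-collinearity condition $na_n/d^2\to0$. The latter is printed with the ratio inverted. We read it as it is explained in their text and used in their Lemma~7.

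\begin{assumption}[Scale of the blocks]\label{as:scale}
The number $\kappa\ge1$ satisfies $\|X_k\|_{\op}^2\le n\kappa$ for all $k$.
\end{assumption}

This only fixes notation, because $\kappa$ may depend on $n$. Orthonormalized blocks have $\kappa=1$. Remark~\ref{rem:entries} treats designs with bounded entries.

\begin{assumption}[Compatibility at a set $A$]\label{as:compat}
For constants $L>1$ and $\phi>0$, every $v$ with $N_{A^c}(v)\le LN_A(v)$ satisfies $\phi N_A(v)\le\sqrt{p_A}\,\|Xv\|_n$.
\end{assumption}

For $A=S$ this is PG's condition. They leave $L$ unspecified, and their group LASSO proof uses $L=3$.

\subsection{Recovery and Prediction Rate}

With $\Delta=\beta^*-\beta^0$, the three rates of PG are
\begin{gather}
N(\Delta)\le c_1\lambda p_0,\qquad \|\Delta\|^2\le c_1^2\lambda^2p_0^2/p_{\min},\label{eq:rec}\\
\|X\Delta\|_n^2\le c_2\lambda^2p_0.\label{eq:pred}
\end{gather}
Their reference level for the tuning parameter is given by
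\[
\lambda_0^2=\frac8n\bigg(1+\sqrt{\frac{4x+4\log p}{p_{\min}}}+\frac{4x+4\log p}{p_{\min}}\bigg).
\]
We let $x>0$ depend on $n$, with $x=o(n)$ and $x+\log p\to\infty$. In particular, any fixed $x$ is allowed when $p\to\infty$.

\begin{theorem}[Recovery and prediction rates]\label{thm}
Fix $L>1$ and $\sigma>\sigma_0$, and put $q=(L-1)/(L+1)$. Suppose that Assumptions~\ref{as:bias} and~\ref{as:scale} hold and that
\begin{equation}\label{eq:lambda}
\lambda\ge q^{-1}\sigma\sqrt\kappa\,\lambda_0.
\end{equation}
Then the following hold with posterior probability $1-o_P(e^{-x})$.
\begin{enumerate}
\item (Group LASSO) Under compatibility at $S$, \eqref{eq:rec} and \eqref{eq:pred} hold with $c_1=L(L+1)/\phi^2$ and $c_2=L^2/\phi^2$.

\item (Group SCAD) With no further assumption, \eqref{eq:pred} holds with $c_2=L(\tau+1)/2$.
\begin{enumerate}
\item Under compatibility at every $A\supseteq S$ with $p_A\le(1+c_2)p_0$, \eqref{eq:rec} holds with $c_1=(1+c_2)L(L+1)/\phi^2$.
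\item Suppose instead that $X_S^\T X_S/n\succeq M_2I$ with $M_2>0$, and that $\|\beta_k^0\|>(\tau+M_2^{-1/2})\lambda_k$ for $k\in S$. Then the least squares fit of $X\beta$ on the active blocks is a strict local minimizer of $Q$. Its error satisfies \eqref{eq:rec} and \eqref{eq:pred} with $c_1=M_2^{-1/2}$ and $c_2=1$.
\end{enumerate}

\item (Adaptive group LASSO) Let $W=\max(1,2/\beta_{\min})$, and suppose that $\max_k\|\hat\beta_k-\beta_k^0\|\le1/W$ with probability tending to one. Under compatibility at $S$, \eqref{eq:rec} and \eqref{eq:pred} hold with $c_1=WL(L+1)/\phi^2$ and $c_2=W^2L^2/\phi^2$.
\end{enumerate}
\end{theorem}

This gives both forms of PG's probability statement. The posterior probability of failure tends to zero in probability, and it is below $e^{-x}$ with probability tending to one. When $\sigma_0=\kappa=1$ and $L=3$, condition \eqref{eq:lambda} allows $\lambda=C\lambda_0$ for every $C>2$, while PG's proof takes $\lambda\ge2\lambda_0$. The printed threshold $\lambda\ge\lambda_0$ is covered when $\kappa$ is constant and $\sigma_0\sqrt\kappa<q$.

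In part~3, if $\beta_{\min}$ is bounded away from zero, then $W$ is bounded and every consistent $\hat\beta$ qualifies. PG's proof also assumes fixed group sizes, which we do not need. The weights may be truncated at any level not below $W$.

\begin{remark}[Bounded entries]\label{rem:entries}
If $|X_{ij}|\le M_1$ for all $i,j$, the theorem also holds with $\kappa=p_{\min}\max(1,M_1^2)$ in \eqref{eq:lambda}, without Assumption~\ref{as:scale}. The verification is at the end of the supplement. Thus a constant multiple of $\lambda_0$ suffices if either $p_{\min}$ or the normalized block norms are bounded.
\end{remark}

\begin{remark}[A common penalty level]\label{rem:common}
The proof needs $p_k$ only to be an upper bound on the size of block $k$. Replacing each $p_k$ by $p_{\max}$, and $\lambda$ by $\lambda/\sqrt{p_{\max}}$, gives the theorem for penalties without the factor $\sqrt{p_k}$. For bounded group sizes, only the constants in the hypotheses and conclusions change.
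\end{remark}

\section{Counterexamples to the Printed Statement}\label{sec:ex}

Let $n$ be a power of two and let $e_1,\dots,e_n$ be the columns of a Hadamard matrix. Their entries are $\pm1$, and they are orthonormal for $\langle\cdot,\cdot\rangle_n$. Take $a_n$ so small that $na_n/d^2\to0$. Each example satisfies the hypotheses of the relevant part of PG's theorem. Assertions about draws hold with $\prob$-probability tending to one.

\subsection{The Tuning Parameter}

Take singleton groups $e_1,\dots,e_n$, with $\beta^0=(1,0,\dots,0)$, $\sigma_0=8$, $x=1$ and $\lambda=\lambda_0$. Then $\lambda^2\sim32\log n/n$, and the group LASSO map soft-thresholds each $\beta_j$ at $\lambda/2$. Given $(Y,\sigma^*)$, the $\beta_j$ are independent normal variables with variance $(64+o_P(1))/n$. Each exceeds $\lambda$ in absolute value with probability at least $n^{-1/4+o_P(1)}$, so more than $\sqrt n$ inactive coordinates do. Hence $\|X\Delta\|_n^2\ge\sqrt n\lambda^2/4$, although $p_0=1$.

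The scale of the blocks matters too. Let $m=\lceil\log n\rceil$. Take one active group $(e_1,\dots,e_m)$ with $X\beta^0=e_1$, and for each $j>m$ an inactive group of $m$ copies of $e_j$. Now $\lambda_0\asymp n^{-1/2}$. The fit along $e_j$, $j>m$, soft-thresholds $\langle e_j,X\beta\rangle_n$ at $\lambda/2$. These variables are conditionally independent normals with standard deviation of order $n^{-1/2}$. If $\lambda=C\lambda_0$ with any fixed $C$, a positive fraction of them exceed $\lambda$ in absolute value. The prediction error is then at least of order $n\lambda^2$, although $p_0=m$.

\subsection{The Adaptive Map}

In the remaining examples, $\sigma_0=1$, $x=\log n$ and $\lambda=n^{-1/4}\gg\lambda_0$. Unused Hadamard columns may be appended as inactive singletons, since the criterion separates.

Take the single column $e_1$ and $\beta^0=\sqrt\lambda/2$. Let $\hat\beta$ be the LASSO fit with tuning parameter $\lambda$. Both $\hat\beta$ and the draw $\beta$ equal $(1+o_P(1))\beta^0$. The adaptive map soft-thresholds at $\lambda/(2\hat\beta)=(2+o_P(1))\beta^0$, so $\beta^*=0$. The error is $\sqrt\lambda/2=W\lambda/8$. This is not $O(\lambda)$, and it has the order given in part~3.

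\subsection{The SCAD Map}

Fix an integer $s\ge(32\tau)^2$. Take active singletons $e_1,\dots,e_s$ with coefficients $\lambda/4$, so that PG's beta-min condition holds with their $c_3=1/2$. Put
\[
f_i=s^{-1/2}(e_1+\dots+e_s)+e_{s+i},\qquad i=1,2,
\]
and add one inactive group with columns $f_1$ and $f_2/n$. Write a coefficient vector as $u=(u_S,a,nb)$. Then
\[
\|Xu\|_n^2=\|u_S+(a+b)s^{-1/2}\mathbf 1\|^2+a^2+b^2\ge\|u_S\|^2/3,
\]
so compatibility at $S$ holds for every $L$. The variables $\xi_j=\langle e_j,\eta\rangle_n$, $j\le s+2$, are $O_P(n^{-1/2})$. We may thus assume $|\xi_j|\le\lambda/16$.

Let $u$ be any local minimizer, with residual $r=X\beta-Xu$. Suppose that $|a|+|b|\le2\tau\lambda$. For $j\le s$, the coordinate $u_j$ minimizes the strictly convex function $t\mapsto(z_j-t)^2+\pen_j(|t|)$, where
\[
z_j=\lambda/4+\xi_j-(a+b)/\sqrt s\in[\lambda/8,3\lambda/8].
\]
Hence $u_j=0$, and $\langle f_1,r\rangle_n\ge\sqrt s\lambda/8-\lambda/16-2\tau\lambda>\lambda$. This contradicts the first-order condition $2|\langle f_1,r\rangle_n|\le\sqrt2\lambda$.

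Therefore $|a|+|b|>2\tau\lambda$. The inactive block has norm above $\sqrt2\tau\lambda$, where its penalty is flat. It follows that $\langle f_1-f_2,r\rangle_n=0$, so $|a-b|\le\lambda/8$ and $|b|>\lambda$. Every local minimizer thus has $\|u-\beta^0\|>n\lambda$, although $p_0=s$ is fixed.

Strong signals alone do not rescue the global minimizer either. Take singletons $e_1$, $e_2$, $(e_1+e_2)/n$ and $\beta^0=(1,1,0)$. On the cone, $\|Xv\|_n\ge(1-2L/n)\|v_S\|$, so compatibility at $S$ holds. Every point within distance $1/2$ of $\beta^0$ has $Q\ge(\tau+1)\lambda^2$, whereas $Q(0,0,n)=(\tau+1)\lambda^2/2+O_P(1/n)$. So ``local'' cannot be replaced by ``global'' in part~2(b).

\section{Discussion}

For the group LASSO alone, Lemma~\ref{lem:sparsify} can be replaced by the Cauchy--Schwarz inequality, and the deterministic part becomes the textbook argument. The saving there comes from working under the joint law. Random sparsification lets the same argument cover a bounded penalty at the same tuning level.

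The events supplied by Lemma~\ref{lem:gauss} involve neither the penalty nor $\lambda$. The bounds therefore hold simultaneously for all three maps and all admissible $\lambda$, including data-dependent choices. We have not considered PG's results on selection consistency, coverage or additive models.

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{Proof of the Theorem}

We use two lemmas, both in the setting of Theorem~\ref{thm}. They are proved after the theorem.

\begin{lemma}[Noise in a posterior draw]\label{lem:gauss}
For each nonempty $A\subseteq\{1,\dots,K\}$, let $T_A$ be a deterministic matrix with $n$ columns, operator norm at most $1$ and rank at most $p_A$. With posterior probability $1-o_P(e^{-x})$,
\[
2\|T_A\eta\|\le\sigma\lambda_0\sqrt{np_A}\quad\text{for all }A.
\]
\end{lemma}

\begin{lemma}[Random sparsification]\label{lem:sparsify}
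If $2\|P_A\eta\|_n\le q\lambda\sqrt{p_A/\kappa}$ for all $A$, then for every $v\in\R^p$,
\begin{equation}\label{eq:noise}
2\langle\eta,Xv\rangle_n\le q\Big\{\|Xv\|_n^2+\sum_k\lambda_k\min(\|v_k\|,\lambda_k)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}, except part 2(b)]
By Lemma~\ref{lem:gauss} with $T_A=P_A$, condition \eqref{eq:lambda} and Lemma~\ref{lem:sparsify}, we may assume \eqref{eq:noise}. In part~3 we may also assume $\max_k\|\hat\beta_k-\beta_k^0\|\le1/W$, since this event depends only on the data and has probability tending to one. It gives $w_k\le W$ on $S$ and $w_k\ge W$ off $S$.

Put $\rho_k=\pen_k$ in parts 1 and 2, and $\rho_k(t)=W\lambda_kt$ in part~3. In every case $\pen_k\le\rho_k$ on $S$, $\pen_k\ge\rho_k$ off $S$, and $\rho_k(t)\ge\lambda_k\min(t,\lambda_k)$. Write $R_A=\sum_{k\in A}\rho_k(\|\Delta_k\|)$. Expand $Q(\beta^*)\le Q(\beta^0)$, use monotonicity and subadditivity of $\pen_k$, and then apply \eqref{eq:noise}:
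\[
\|X\Delta\|_n^2+R_{S^c}\le2\langle\eta,X\Delta\rangle_n+R_S
\le q\big(\|X\Delta\|_n^2+R_{S^c}\big)+(1+q)R_S.
\]
Since $(1+q)/(1-q)=L$, this is
\begin{equation}\label{eq:master}
\|X\Delta\|_n^2+R_{S^c}\le LR_S.
\end{equation}

We next write \eqref{eq:master} in the form
\begin{equation}\label{eq:cone}
\|X\Delta\|_n^2+\ell N_{A^c}(\Delta)\le L\ell N_A(\Delta).
\end{equation}
In parts 1 and 3 it already has this form, with $A=S$ and with $\ell=\lambda$ and $\ell=W\lambda$, respectively.

For SCAD, the right side of \eqref{eq:master} is at most $c_2\lambda^2p_0$ with $c_2=L(\tau+1)/2$. This proves the prediction bound. Let $A=S\cup\{k:\|\Delta_k\|>\lambda_k\}$. Each $k\in A\setminus S$ contributes at least $\lambda^2p_k$ to $R_{S^c}$, so $p_A\le(1+c_2)p_0$. Moreover $R_{S^c}\ge R_{A^c}=\lambda N_{A^c}(\Delta)$ and $R_S\le\lambda N_A(\Delta)$. Thus \eqref{eq:cone} holds with $\ell=\lambda$.

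By \eqref{eq:cone}, $\Delta$ lies in the cone at $A$. Compatibility gives $\|X\Delta\|_n^2\le L\ell\sqrt{p_A}\,\|X\Delta\|_n/\phi$, and hence
\[
\|X\Delta\|_n^2\le\frac{L^2\ell^2p_A}{\phi^2},\qquad
N(\Delta)\le(1+L)N_A(\Delta)\le\frac{L(L+1)\ell p_A}{\phi^2}.
\]
Finally, $\|\Delta\|\le\sum_k\|\Delta_k\|\le N(\Delta)/\sqrt{p_{\min}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, part 2(b)]
Let $b$ be the least squares fit, and now put $\Delta=b-\beta^0$. Then $\Delta_S=G\eta$ and $\Delta_{S^c}=0$, where $G=(X_S^\T X_S)^{-1}X_S^\T$ has operator norm at most $(nM_2)^{-1/2}$. Let $G_k$ be the rows of $G$ in block $k$. Apply Lemma~\ref{lem:gauss} with
\[
T_{\{k\}}=\sqrt{nM_2}\,G_k\quad(k\in S),\qquad
T_{\{k\}}=(n\kappa)^{-1/2}X_k^\T(I-P_S)\quad(k\notin S),
\]
and all other $T_A=0$. With \eqref{eq:lambda}, it gives
\begin{equation}\label{eq:oracle}
\|\Delta_k\|\le M_2^{-1/2}\lambda_k\quad(k\in S),\qquad
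2\|X_k^\T(I-P_S)\eta\|/n\le q\lambda_k\quad(k\notin S).
\end{equation}
The first bound implies \eqref{eq:rec}. The lemma with $T_A=P_A$ gives $\|X\Delta\|_n^2=\|P_S\eta\|_n^2\le\lambda^2p_0$. Also $\|b_k\|>\tau\lambda_k$ on $S$, so the active penalties are constant near $b$. For all small $v\ne0$,
\begin{align*}
Q(b+v)-Q(b)&=\|Xv\|_n^2-2\langle(I-P_S)\eta,Xv\rangle_n+\lambda N_{S^c}(v)\\
&\ge\|Xv\|_n^2+(1-q)\lambda N_{S^c}(v)>0.\qedhere
\end{align*}
\end{proof}

\subsection*{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Chernoff's bound says that $\exp\{-m(y-1-\log y)/2\}$ bounds $\prob(\chi_m^2\ge my)$ for $y\ge1$, and $\prob(\chi_m^2\le my)$ for $0<y\le1$. By the lower tail and the consistency of $\tilde\sigma$, there is $c>0$ such that $\Pi(\sigma^*>\sigma\mid Y)\le e^{-cn}=o(e^{-x})$ with probability tending to one. By Markov's inequality, it is enough to show that $\prob(\sigma^*\le\sigma\text{ and the bound fails for some }A)=o(e^{-x})$.

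Put $h(u)=1+\sqrt u+u$. Since $h(u)\le\exp(\sqrt u+u/2)$, the upper tail gives
\begin{equation}\label{eq:chi}
\prob\{\chi^2_m\ge mh(u)\}\le e^{-mu/4}.
\end{equation}
With $t=4(x+\log p)/p_{\min}$, the desired bound reads $\|T_A\eta\|^2\le2\sigma^2p_Ah(t)$. Put $\nu^2=\sigma_0^2+\sigma^2$, and fix $\gamma>1$ with $\gamma\nu^2<2\sigma^2$. For large $n$, the bias term in \eqref{eq:eta} has norm at most $\sqrt2\sigma-\sqrt\gamma\nu$. As $p_Ah(t)\ge1$, failure at $A$ implies
\[
\|T_A(H\varepsilon+s\zeta)\|^2>\gamma\nu^2p_Ah(t)\ge\nu^2p_Ah(\gamma t)
\]
for $s=\sigma^*$. The left side is convex in $s$. So when $\sigma^*\le\sigma$, the same inequality holds for $s=0$ or for $s=\sigma$.

For either fixed value, $T_A(H\varepsilon+s\zeta)$ is a centered normal vector under $\prob$. Its covariance has rank at most $p_A$ and eigenvalues at most $\nu^2$. Its squared norm is therefore stochastically dominated by $\nu^2\chi^2_{p_A}$. Put $r=e^{-\gamma(x+\log p)}$. By \eqref{eq:chi} and $p_A\ge|A|p_{\min}$, the probability in question is at most
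\[
2\sum_{A\ne\emptyset}r^{|A|}=2\{(1+r)^K-1\}\le2(e^{pr}-1).
\]
This is $o(e^{-x})$, because $pr=e^{-x}e^{-(\gamma-1)(x+\log p)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparsify}]
If $u$ vanishes outside the blocks in $A$, then
\begin{equation}\label{eq:sparse}
2\langle\eta,Xu\rangle_n\le2\|P_A\eta\|_n\|Xu\|_n\le q\Big\{\|Xu\|_n^2+\sum_{k\in A}\frac{\lambda_k^2}{4\kappa}\Big\}.
\end{equation}
Fix $\eta$ and $v$. Form a random set $A$ by including each $k$ independently with probability $\theta_k=\min(1,2\kappa\|v_k\|/\lambda_k)$. Put $u_k=v_k/\theta_k$ for $k\in A$, and $u_k=0$ otherwise. Then $\E u=v$, and independence gives
\[
\E\|Xu\|_n^2=\|Xv\|_n^2+\sum_{k:v_k\ne0}(\theta_k^{-1}-1)\|X_kv_k\|_n^2.
\]
Average \eqref{eq:sparse} over $A$ and use $\|X_kv_k\|_n^2\le\kappa\|v_k\|^2$:
\[
2\langle\eta,Xv\rangle_n\le q\Big[\|Xv\|_n^2+\sum_{k:v_k\ne0}\Big\{\kappa(\theta_k^{-1}-1)\|v_k\|^2+\frac{\theta_k\lambda_k^2}{4\kappa}\Big\}\Big].
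\]
The term in braces equals $\lambda_k\|v_k\|-\kappa\|v_k\|^2$ if $\theta_k<1$, and $\lambda_k^2/(4\kappa)$ if $\theta_k=1$. In both cases it is at most $\lambda_k\|v_k\|$ and at most $\lambda_k^2/(4\kappa)\le\lambda_k^2$.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:entries}]
Apply the two lemmas to the partition into single columns. Its block scale is $\max(1,M_1^2)$ and its reference level is at most $\sqrt{p_{\min}}\,\lambda_0$, so its version of \eqref{eq:lambda} holds. For the coordinates $v_{kj}$ of an original block $v_k$,
\[
\sum_{j=1}^{p_k}\lambda\min(|v_{kj}|,\lambda)\le\min(\lambda\sqrt{p_k}\,\|v_k\|,\lambda^2p_k).
\]
Hence \eqref{eq:noise} holds for the original partition. The second bound in \eqref{eq:oracle} likewise follows column by column, on summing squares. Assumption~\ref{as:scale} is used nowhere else.
\end{proof}

\end{document}
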